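\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{How much survives conditioning in dynamic network formation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a logit model of link formation with state dependence, a taste for common friends and dyad fixed effects, conditioning removes the fixed effects from four waves of a single network. Dano, Graham and Sbai Sassi (2026) use a tractable part of the conditional likelihood. With $N$ agents this part has at most $N/2$ binary terms, although order $N^2$ link decisions are observed. We ask how much larger the whole conditional likelihood can be. We prove that its entropy is at most $N^{1+o(1)}$, for every distribution of the fixed effects and the initial network. It follows that conditional inference cannot attain a rate faster than $N^{1/2+o(1)}$ uniformly near a nonzero true parameter. The reason is that the sufficient statistic reveals the square of the matrix of link changes, and the square nearly determines the matrix. As a by-product, a random graph with arbitrary independent edges is determined by its squared adjacency matrix up to $O(N\log N)$ bits. That order is sharp.

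\smallskip
\noindent\underline{JEL Codes:} C31, C33, C35

\smallskip
\noindent\underline{Keywords:} Network Formation, Transitivity, Conditional Likelihood, Fixed Effects, Entropy, Matrix Square Roots
\end{abstract}

\newpage

Let $i$ and $j$ be two of $N$ agents whose network is observed in periods $t=0,1,2,3$. Suppose they are linked in exactly one of periods $1$ and $2$, so that dyad $ij$ is a \emph{mover}. If dyads evolved independently, the odds that the link falls in period $2$ would be free of the dyad's fixed effect. Each mover would then supply one binary observation on the common parameters (Cox, 1958; Chamberlain, 1985), and a dense network would supply order $N^2$ of them.

When agents value common friends, moving a link from one period to the other changes the incentives of other dyads. Graham (2016), building on Honor\'e and Kyriazidou (2000), controls this effect by using movers with stable neighborhoods. Dano, Graham and Sbai Sassi (2026), hereafter DGS, derive the full conditional likelihood (see also Dano, Honor\'e and Weidner, 2025). It is a distribution on a complicated \emph{reference set} of network sequences. For estimation they keep only the sequences reached by swapping identifying star systems. These systems are disjoint, so there are at most $N/2$ of them, and the best rate in their limit theory is $\sqrt N$. They leave open both the size of the full reference set and what is lost by not using it.

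We ask whether the barrier at $N$ belongs to star systems or to conditioning itself. The full reference set allows simultaneous swaps that overlap and span the whole network, and nothing like disjointness restricts them. Could some configuration of the fixed effects and the initial network leave, say, $N^{1.01}$ observations' worth of randomness after conditioning?

The answer is no. The entropy of the data given the reference set is at most $N^{1+o(1)}$. The bound needs no condition on sparsity, on the fixed effects or on the initial network. Since star systems reach order $N$ in favorable designs, they already attain the best exponent available to any conditional likelihood.

The starting point is that the reference set fixes the square of the matrix of link changes between periods $1$ and $2$. Recovering a graph from its square by spectral methods is studied algorithmically by Erd\H{o}s, Gemulla and Terzi (2014) and Azogagh et al.\ (2024). If the square has no repeated eigenvalue, it has at most $2^N$ symmetric square roots. Repeated eigenvalues are known to be rare for random matrices with independent, nondegenerate entries (Tao and Vu, 2017; Song and Wang, 2025). Such results do not apply here. Unrestricted fixed effects can make any set of links nearly deterministic, so multiplicities can be of order $N$, and transitivity makes the entries dependent. Counting all square roots is not promising either: even for $N\times N$ Hadamard matrices, the bound of Ferber, Jain and Zhao (2022) is exponential in $N^2$. We show instead that, whatever the multiplicities, the entries needed to pin down the square root carry little randomness.

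Section \ref{sec:model} states the model and describes the reference set. Section \ref{sec:entropy} presents the entropy bounds. Section \ref{sec:inference} derives their consequences for inference, and gives an example in which conditioning discards almost all of the available information. Longer proofs are in the appendices.

We use capitals for random variables and lower case for their realizations. Logarithms are natural, $\Lambda(x)=e^x/(1+e^x)$, $e_i$ is the $i$th coordinate vector, and $0^0=1$. Throughout, $N\ge3$.

\section{The model and its reference set}\label{sec:model}

Let $\bD_t=[D_{ijt}]$ be the adjacency matrix of a simple undirected network in period $t$. Let $R_{ijt}=\sum_kD_{ikt}D_{jkt}$ count the common friends of $i$ and $j$. For $i<j$ and $t=1,2,3$,
\begin{equation}\label{eq:model}
D_{ijt}=\mathbf 1\left(\alpha_0D_{ijt-1}+\beta_0R_{ijt-1}+A_{ij}\ge U_{ijt}\right).
\end{equation}
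The $U_{ijt}$ are independent standard logistic variables, independent of $(\bD_0,\bA)$. The law of $(\bD_0,\bA)$ is unrestricted, and as in DGS we allow $A_{ij}=-\infty$. The parameter is $\theta=(\alpha,\beta)^\top$, with true value $\theta_0$. Write $\bD=(\bD_0,\dots,\bD_3)$.

\subsection*{Conditional likelihood}

\begin{defn}\textsc{(Reference Set)}
The set $\B(\bd)$ consists of all network sequences $\bb$ such that $\bb_0=\bd_0$, $\bb_3=\bd_3$ and, for every dyad,
\[
\{(b_{ij1},s_{ij1}),(b_{ij2},s_{ij2})\}=\{(d_{ij1},r_{ij1}),(d_{ij2},r_{ij2})\}
\]
as unordered pairs, where $s_{ijt}=\sum_kb_{ikt}b_{jkt}$.
\end{defn}

This is the level set of the sufficient statistic in DGS, which they denote by $\B^*$. Let $S(\bd)=\sum_{i<j}\sum_{t=1}^3d_{ijt}(d_{ijt-1},r_{ijt-1})^\top$. The probability of $\bd$ given its reference set is
\begin{equation}\label{eq:cl}
\ell(\bd;\theta)=\frac{\exp(\theta^\top S(\bd))}{\sum_{\bb\in\B(\bd)}\exp(\theta^\top S(\bb))}.
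\end{equation}
Define the \emph{change matrix} $\bX=\bD_2-\bD_1$. Its nonzero entries are the movers.

\begin{prop}\label{prop:set}\textsc{(Structure of the Reference Set)}

(i) Suppose that conditioning on the cells of a partition of network sequences removes the law of $(\bD_0,\bA)$, for every $\theta$. Then each cell lies in one reference set.

(ii) On each reference set, $\bX^2$ is constant and $\bX$ determines the sequence.
\end{prop}

\begin{proof}
(i) Let $\bb$ and $\bd$ share a cell, so that the ratio of their probabilities is free of the nuisance parameters. The law of $\bD_0$ is unrestricted, so $\bb_0=\bd_0$. As a function of $x=e^{A_{ij}}$, the probability of $\bd$ given $\bd_0$ is proportional to
\[
x^{d_{ij1}+d_{ij2}+d_{ij3}}\Big/\prod_{t=0}^2\left(1+xe^{\alpha d_{ijt}+\beta r_{ijt}}\right).
\]
Take $\alpha/\beta$ irrational. The poles then determine the unordered pair in the definition of $\B$, and the order of the zero at the origin determines $d_{ij3}$.

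(ii) The matrices $\bD_0$, $\bD_3$ and $\bD_1+\bD_2$ are constant on a reference set, so $\bX$ determines the sequence. Moreover,
\[
\bX^2=2(\bD_1^2+\bD_2^2)-(\bD_1+\bD_2)^2 .
\]
The entries of $\bD_1^2+\bD_2^2$ are $R_{ij1}+R_{ij2}$ off the diagonal and $\sum_j(D_{ij1}+D_{ij2})$ on it. All are constant on the set.
\end{proof}

Part (i) says that no conditional likelihood for $\bD$ retains more than \eqref{eq:cl}. Our first example shows how intricate a reference set can be.

\medskip
\noindent\textbf{Example 1.} \textsc{(Projective Planes)} Split the agents into two sides of size $n=q^2+q+1$, where $q\ge4$ is a prime power. Let $\bd_1$ be the point--line incidence graph of a projective plane of order $q$, and let $\bd_2$ be its bipartite complement. Then $\bb\in\B(\bd)$ exactly when $\bb_0=\bd_0$, $\bb_3=\bd_3$, and $\bb_1,\bb_2$ are, in some order, \emph{any} plane of order $q$ on these two sides and its bipartite complement.

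Such sequences clearly belong to $\B(\bd)$. Conversely, let $\bb\in\B(\bd)$, so that $\bb_1$ and $\bb_2$ are bipartite complements. Two agents on the same side have common-friend counts $\{1,n-2q-1\}$. Their degrees in $\bb_1$ therefore sum to $2(q+1)$ if the count $1$ occurs in period $1$, and to $2(n-q-1)$ otherwise. These sums differ by more than $n$, so pairs of different types cannot share an agent. Hence all pairs on a side have the same type, and all degrees on that side are $q+1$, or all are $n-q-1$. Counting edges shows that both sides have the same type. Thus $\bb_1$ or $\bb_2$ is a plane.

\medskip
Enumerating reference sets therefore includes classifying finite projective planes. Rather than count their elements, we bound the randomness that the model places on them.

\section{The entropy of the conditional likelihood}\label{sec:entropy}

Define
\[
\cH=\E\left[-\log\ell(\bD;\theta_0)\right].
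\]
This is the entropy of $\bD$ given its reference set, and it serves as an effective sample size. A conditional logit with $m$ independent binary terms has entropy at most $m\log2$, and of order $m$ when its indices are bounded. The star-system likelihood has entropy at most $(N/2)\log2$. For \eqref{eq:cl} the obvious bound is $\binom N2\log2$.

\begin{thm}\label{thm:main}\textsc{(Entropy Bound)}
There is an absolute constant $C$ such that, for every $N$, every $\theta_0$ and every law of $(\bD_0,\bA)$,
\[
\cH\le N\exp\left(C(1+\|\theta_0\|)\sqrt{\log N}\right).
\]
For some law of $(\bD_0,\bA)$ we have $\cH\ge c(\theta_0)N$, where $c(\theta_0)>0$. Hence, for fixed $\theta_0$, the supremum of $\cH$ over these laws is $N^{1+o(1)}$.
\end{thm}

Our constant $C$ is large, so Theorem \ref{thm:main} is an asymptotic statement. The next bound has small constants. For $L\ge0$, let $M_L$ be the number of movers with
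\begin{equation}\label{eq:contrary}
\alpha_0+\beta_0(D_{ij2}-D_{ij1})(R_{ij2}-R_{ij1})<-L .
\end{equation}
These dyads have a much lower incentive to link after their linked period than after their unlinked one.

\begin{thm}\label{thm:explicit}\textsc{(Explicit Bound)}
For every $L\ge0$ and every law of $(\bD_0,\bA)$,
\[
\cH\le N\log3+4e^{L/2}N\log N+(2\log2)\,\E[M_L].
\]
\end{thm}

Both theorems are proved in Appendix \ref{app:main}. The rest of this section sets out the ingredients. Because \eqref{eq:cl} does not involve the law of $(\bD_0,\bA)$, it suffices to prove the upper bounds conditionally on $(\bD_0,\bA)$. We therefore treat this pair as nonrandom in their proofs.

\subsection*{Describing a square root}

A \emph{code} is a finitely supported function $q:\R\to[0,1]$ with $\sum_xq(x)\le1$. Odlyzko (1988) observed that a subspace of dimension $m$ contains at most $2^m$ sign vectors. We need a weighted form of this fact, which follows from the standard determinantal measure on bases (see Lyons, 2003).

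\begin{lem}\label{lem:subspace}\textsc{(Subspace Inequality)}
Let $E\subseteq\R^N$ be a subspace with orthogonal projector $P$.

(i) There is a random set $J\subseteq\{1,\dots,N\}$ such that $v\mapsto(v_j)_{j\in J}$ is always a bijection from $E$ to $\R^J$, and $\Pr(j\in J)=P(j,j)$ for all $j$.

(ii) For any codes $q_1,\dots,q_N$ and any finite subset $W$ of a translate of $E$,
\[
\sum_{x\in W}\prod_jq_j(x_j)^{P(j,j)}\le1 .
\]
\end{lem}

\begin{proof}
Let the columns of $O$ be an orthonormal basis of $E$, and let $o_j^\top$ be its $j$th row. Give each set $J$ of $\dim E$ rows the probability $\det(O_J)^2$. By Cauchy--Binet these sum to one, and $\Pr(j\notin J)=\det(I-o_jo_j^\top)=1-P(j,j)$. This proves (i).

By the arithmetic--geometric mean inequality, the product in (ii) is at most $\E\prod_{j\in J}q_j(x_j)$. For each $J$ the coordinates in $J$ determine $x\in W$, so the sum over $x$ is at most one.
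\end{proof}

For a symmetric matrix $\bX$ and $\lambda\in\R$, let $E_\lambda=\ker(\bX-\lambda I)$, with projector $P_\lambda$. A set of agents $J$ is a \emph{$\lambda$-basis} if $(P_\lambda e_j)_{j\in J}$ is a basis of $E_\lambda$.\footnote{In spectral graph theory these are called star sets (Cvetkovi\'c, Rowlinson and Simi\'c, 1997). They are unrelated to star systems, so we avoid the name.} The random set that Lemma \ref{lem:subspace} attaches to $E_\lambda$ is a $\lambda$-basis. So is
\[
I_\lambda=\left\{i:P_\lambda e_i\notin\spn(P_\lambda e_1,\dots,P_\lambda e_{i-1})\right\}.
\]
Define the weights
\[
\omega_{ij}(\bX)=\sum_{\lambda:\,i\in I_\lambda}P_\lambda(j,j).
\]
Note that $\sum_\lambda|I_\lambda|=N$ and $0\le\omega_{ij}\le1$. The next lemma shows that, once $\bX^2$ is known, only a fraction $\omega_{ij}$ of the cost of describing entry $ij$ has to be paid.

\begin{lem}\label{lem:root}\textsc{(Square Root Coding)}
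Let $\bX$ be a random element of a finite set of symmetric $N\times N$ matrices with a common square $\bG$. For any codes $q_{ij}$ that are positive at the possible values of $X_{ij}$, the entropy of $\bX$ is at most
\[
N\log3+\E\sum_{i,j}\omega_{ij}(\bX)\log\frac1{q_{ij}(X_{ij})} .
\]
\end{lem}

\begin{proof}
We reveal the columns of $\bX$ in order. Let $\mathcal K_i$ be the smallest $\bX$-invariant subspace containing $e_1,\dots,e_i$. It is spanned by the vectors $\bG^ae_l$ and $\bG^a\bX e_l$ with $l\le i$ and $a\ge0$. The matrix $\bX$ maps these to $\bG^a\bX e_l$ and $\bG^{a+1}e_l$. So the first $i$ columns determine both $\mathcal K_i$ and the action of $\bX$ on it. Also, $\mathcal K_i=\bigoplus_\lambda\spn(P_\lambda e_1,\dots,P_\lambda e_i)$.

At step $i$, let $u$ be the component of $e_i$ orthogonal to $\mathcal K_{i-1}$. Then $P_\lambda u\ne0$ exactly when $i\in I_\lambda$. Let $u_\mu$ be the component of $u$ in the $\mu$-eigenspace of $\bG$. The vectors $u_\mu$ and $\bX(e_i-u)$ are already known, and $\bX u_0=0$.

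For each $\mu>0$ with $u_\mu\ne0$, record one of three symbols, according to whether $P_{\sqrt\mu}u$ alone, $P_{-\sqrt\mu}u$ alone, or both are nonzero. The number $n_i$ of symbols is known from the earlier columns, and $\sum_in_i\le\sum_\lambda|I_\lambda|=N$.

In the first two cases $\bX u_\mu=\pm\sqrt\mu\,u_\mu$ is now known. In the third, $\bX u_\mu$ lies in the $\mu$-eigenspace of $\bG$, whose projector is $P_{\sqrt\mu}+P_{-\sqrt\mu}$. Given the symbols, column $i$ therefore lies in a known translate of a known subspace. The projector on that subspace has diagonal entries $\tilde\omega_{ij}\le\omega_{ij}$.

Give the outcome of step $i$, namely the symbols and the column, the mass $3^{-n_i}\prod_jq_{ij}(X_{ij})^{\tilde\omega_{ij}}$. By Lemma \ref{lem:subspace}(ii), these masses sum to at most one given the earlier columns. Multiplying over the steps gives
\[
\sum_{\bX}3^{-N}\prod_{i,j}q_{ij}(X_{ij})^{\omega_{ij}(\bX)}\le1 .
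\]
Gibbs' inequality completes the proof.
\end{proof}

\subsection*{Independent entries}

The weights can sum to order $N^2$. When the entries are independent, however, little of that weight falls on entries that are hard to predict.

\begin{prop}\label{prop:indep}\textsc{(Independent Entries)}
Let $\bX$ be symmetric with zero diagonal. Suppose its entries above the diagonal are independent, each taking at most two values. Let $p_{ij}$ be the mass function of $X_{ij}$. Then
\[
\E\sum_{i,j}\omega_{ij}(\bX)\log\frac1{p_{ij}(X_{ij})}\le4N\log N .
\]
Consequently the entropy of $\bX$ given $\bX^2$ is at most $N\log3+4N\log N$.
\end{prop}

A proof is in Appendix \ref{app:prelim}. The order $N\log N$ cannot be improved. An Erd\H{o}s--R\'enyi graph with edge probability $1/N$ has $m$ isolated edges, where $\E[m]$ is of order $N$. Rematching their endpoints gives at least $m!$ equally likely graphs with the same squared adjacency matrix.

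In model \eqref{eq:model} the change matrix has independent entries given $\bD_1$. This leads to Theorem \ref{thm:explicit}.

\subsection*{Feedback}

Theorem \ref{thm:main} needs more. If $\bD_2$ is nearly a function of $\bD_1$, the randomness in $\bX$ comes from period $1$. A period $1$ link enters $\bX$ directly, and also through all the period $2$ decisions that it influences. These responses might, in principle, restore the very eigenvalue multiplicity that the link destroys. The following result shows that they cannot do so on a large scale.

Call dyad $ij$ a \emph{surprise} if $D_{ij1}\ne\mathbf 1(\Pr(D_{ij1}=1)>1/2)$, and let $Y$ be the set of surprises. Dyads belong to $Y$ independently, each with probability at most $1/2$.

\begin{prop}\label{prop:few}\textsc{(Few Surprises Between Bases)}
There is a number $\kappa\le\exp(C(1+\|\theta_0\|)\sqrt{\log N})$, with $C$ absolute, for which the following holds with probability at least $1-2N^{-2}$. For every eigenvalue $\lambda$ of the change matrix and all $\lambda$-bases $I$ and $J$,
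\begin{equation}\label{eq:few}
\left|\{(i,j)\in I\times J:ij\in Y\}\right|\le\kappa\dim E_\lambda .
\end{equation}
\end{prop}

The proof, in Appendix \ref{app:few}, is a switching argument. Undoing a few surprises per agent changes only those period $2$ decisions that were close to indifference. For each agent in a basis, the partners in such decisions span few dimensions of the eigenspace. We can therefore find eigenvectors that vanish on them, and so are unaffected by the feedback. These eigenvectors force any two nearby configurations with a large eigenspace to agree outside a small set of dyads. Such configurations are then too isolated from one another to have appreciable probability.

\section{Inference on $\alpha$ and $\beta$}\label{sec:inference}

Conditional inference evaluates a procedure under the laws $\mathbb P_\theta=\ell(\cdot\,;\theta)$ on the realized reference set. Let $\mathcal I(\theta)$ be the negative Hessian of $\log\ell$. It equals the variance of $S$ under $\mathbb P_\theta$.

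\begin{thm}\label{thm:rate}\textsc{(Limit on Conditional Inference)}
Fix $\theta_0\ne0$ and $\varepsilon>0$, and let $\Theta_N=\{a\theta_0:1\le a\le1+N^{-\varepsilon}\}$. Along any sequence of laws of $(\bD_0,\bA)$:

(i) $\displaystyle\min_{\theta\in\Theta_N}\lambda_{\min}(\mathcal I(\theta))=o_p(N^{1+2\varepsilon})$;

(ii) every estimator $\hat\theta$ satisfies
\[
\sup_{\theta\in\Theta_N}\mathbb P_\theta\left(\|\hat\theta-\theta\|\ge N^{-1/2-\varepsilon}\right)\ge\frac12-o_p(1).
\]
The same holds after conditioning on any finer partition.
\end{thm}

A proof is in Appendix \ref{app:main}. By part (i), the Hessian divided by $N^{1+2\varepsilon}$ cannot have a nonsingular limit uniformly near $\theta_0$. Part (ii) is the corresponding bound on conditional risk. Like other local minimax bounds, the theorem concerns a neighborhood and the whole vector $\theta$. It does not exclude greater precision at exceptional parameter values, or for one function of $\theta$.

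\subsection*{What conditioning discards: an example}

\noindent\textbf{Example 2.} \textsc{(A Dense Two-Sided Network)} Split the agents into two equal sides. Let $A_{ij}=-\infty$ within sides, and let the $A_{ij}$ across sides be unknown numbers in a fixed bounded interval. Let $\bD_0$ be the star that joins agent $1$ to everyone else.

The network is bipartite from period $1$ on. Cross dyads that exclude agent $1$ have $D_{ij0}=0$, $R_{ij0}=1$ and $R_{ij1}=R_{ij2}=0$. They evolve independently, and
\[
\Pr\left(D_{ij2}=1\mid D_{ij1}+D_{ij2}=1,\,D_{ij3}\right)=\Lambda(\alpha_0D_{ij3}-\beta_0).
\]
With probability tending to one, there are order $N^2$ movers with each value of $D_{ij3}$. A researcher who knows that same-side links are impossible can thus estimate both parameters at rate $N$ by ordinary logit, despite $N^2/4$ unknown fixed effects.

Now apply Theorem \ref{thm:explicit} with $L=\max(0,-\alpha_0)$. Here $M_L=0$, so $\cH=O(N\log N)$. The loss comes entirely from eliminating the fixed effects of same-side dyads, which never link after period $0$. Their common-friend counts enter the sufficient statistic, and these counts reveal nearly everything about the timing of the other links.

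The loss also depends on common friends being \emph{counted}. Replace $R_{ijt}$ by $\mathbf 1(R_{ijt}\ge1)$, in both the model and the reference set. With probability $1-O(N^2e^{-cN})$, every same-side pair has a common friend in periods $1$ and $2$. The indicators then have total entropy $o(1)$, and the conditional entropy remains of order $N^2$. So Theorem \ref{thm:main} is not a generic consequence of interdependence across dyads.

\section{Conclusion}

Conditioning away unrestricted dyad effects from four waves leaves at most $N^{1+o(1)}$ observations' worth of randomness. Evaluating the full conditional likelihood may still help in a given network, particularly one with few star systems. It cannot improve on the best exponent that star systems achieve. Our bounds do not apply to methods that remove the fixed effects in other ways, such as functional differencing (Bonhomme, 2012) or the inequalities of Gao and Niu (2026).

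Two questions remain. We do not know whether $\cH=O(N)$ for fixed $\theta_0$. Nor do we know what happens with five or more waves, where the sufficient statistic fixes a sum of several matrix squares and Lemma \ref{lem:root} no longer applies.

{\small
\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Azogagh, S., et al.\ (2024). GRAND: Graph reconstruction from potential partial adjacency and neighborhood data. arXiv:2412.02329.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.
\item Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge University Press.
\item Cox, D. R. (1958). The regression analysis of binary sequences. \emph{Journal of the Royal Statistical Society B} 20.
\item Cvetkovi\'c, D., P. Rowlinson and S. Simi\'c (1997). \emph{Eigenspaces of Graphs}. Cambridge University Press.
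\item Dano, K., B. S. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.
\item Dano, K., B. E. Honor\'e and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.
\item Erd\H{o}s, D., R. Gemulla and E. Terzi (2014). Reconstructing graphs from neighborhood data. \emph{ACM Transactions on Knowledge Discovery from Data} 8.
\item Ferber, A., V. Jain and Y. Zhao (2022). On the number of Hadamard matrices via anti-concentration. \emph{Combinatorics, Probability and Computing} 31. arXiv:1808.07222.
\item Gao, W. Y. and Y. Niu (2026). Identification in dynamic dyadic network formation models with fixed effects. arXiv:2604.07488.
\item Graham, B. S. (2016). Homophily and transitivity in dynamic network formation. NBER Working Paper 22186.
\item Greene, C. (1973). A multiple exchange property for bases. \emph{Proceedings of the American Mathematical Society} 39.
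\item Honor\'e, B. E. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica} 68.
\item Lyons, R. (2003). Determinantal probability measures. \emph{Publications Math\'ematiques de l'IH\'ES} 98.
\item Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \emph{Journal of Combinatorial Theory A} 47.
\item Pyber, L. (1985). Regular subgraphs of dense graphs. \emph{Combinatorica} 5.
\item Song, Z. and H. Wang (2025). The eigenvalue gap of inhomogeneous symmetric discrete random matrix. arXiv:2503.08139.
\item Tao, T. and V. Vu (2017). Random matrices have simple spectrum. \emph{Combinatorica} 37.
\end{list}}

\appendix
\section{Preliminary results}\label{app:prelim}

\subsection{Deleting an agent}

Let $x_i=\bX e_i$, and let $\bX^{(i)}$ be $\bX$ without row and column $i$. We regard its eigenspaces $E^{(i)}_\lambda$ as subspaces of $\R^N$ with $i$th coordinate zero, and write $P^{(i)}_\lambda$ for their projectors. The following fact is standard. A version of it is the starting point of Tao and Vu (2017).

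\begin{lem}\label{lem:delete}\textsc{(Deletion)}
Suppose $P_\lambda e_i\ne0$, and let $u=P_\lambda e_i/\|P_\lambda e_i\|$. Then
\[
P^{(i)}_\lambda x_i=0,\qquad E_\lambda\subseteq E^{(i)}_\lambda+\R u,\qquad P_\lambda(j,j)\le P^{(i)}_\lambda(j,j)+u_j^2\ \text{ for all }j.
\]
\end{lem}

\begin{proof}
For $z\in E^{(i)}_\lambda$ we have $(\bX-\lambda I)z=(x_i^\top z)e_i$. Taking the inner product with $u$ gives $(x_i^\top z)u_i=0$. Since $u_i\ne0$, the first claim follows. The orthogonal complement of $u$ in $E_\lambda$ is $\{v\in E_\lambda:v_i=0\}$, which is contained in $E^{(i)}_\lambda$. This gives the other two claims.
\end{proof}

\subsection{Proof of Proposition \ref{prop:indep} (Independent Entries)}

Write $\iota_{ij}=-\log p_{ij}(X_{ij})$, so that $\iota_{ii}=0$. Condition on $\bX^{(i)}$, which is independent of $x_i$, and let $\lambda$ be one of its eigenvalues. Lemma \ref{lem:subspace}(ii), applied to $\ker P^{(i)}_\lambda$, gives
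\[
\E\left[\mathbf 1(P^{(i)}_\lambda x_i=0)\exp\Big(\sum_jP^{(i)}_\lambda(j,j)\iota_{ij}\Big)\,\Big|\,\bX^{(i)}\right]
=\sum_{z}\prod_jp_{ij}(z_j)^{1-P^{(i)}_\lambda(j,j)}\le1 .
\]
Here $z$ ranges over the possible values of $x_i$ in that kernel.

Let $Z$ be the largest value of $\sum_jP^{(i)}_\lambda(j,j)\iota_{ij}$ over all agents $i$ and real $\lambda$ with $P^{(i)}_\lambda x_i=0$. Values of $\lambda$ that are not eigenvalues of $\bX^{(i)}$ contribute zero. The display gives $\E e^Z\le1+N(N-1)\le N^2$. Next let $Z^*=\max_{i,j}\iota_{ij}$. Since $\E e^{\iota_{ij}}\le2$, we also have $\E e^{Z^*}\le N^2$. By Jensen's inequality, $\E[Z+Z^*]\le4\log N$.

If $i\in I_\lambda$, then $P_\lambda e_i\neq0$, and Lemma \ref{lem:delete} gives $\sum_jP_\lambda(j,j)\iota_{ij}\le Z+Z^*$. There are exactly $N$ pairs $(i,\lambda)$ with $i\in I_\lambda$. Hence $\sum_{i,j}\omega_{ij}\iota_{ij}\le N(Z+Z^*)$, which proves the first claim. For the second, apply Lemma \ref{lem:root} conditionally on $\bX^2$, with $q_{ij}=p_{ij}$. \qed

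\subsection{Proof of Proposition \ref{prop:few} (Few Surprises Between Bases)}\label{app:few}

Set
\begin{gather*}
w=\lceil\sqrt{\log N}\,\rceil,\qquad K=|\alpha_0|+4w|\beta_0|,\qquad\rho=1+8e^K\log N,\\
k=\left\lceil128(w+128\rho)N^{1152/w}\right\rceil,\qquad\kappa=1+8k\lceil\log_2N\rceil .
\end{gather*}
Then $\kappa$ satisfies the stated bound, $k\ge w$ and $k\ge512\rho$.

Let $\eta_{ij}=\alpha_0D_{ij1}+\beta_0R_{ij1}+A_{ij}$. Call dyad $ij$ \emph{marginal} if $|U_{ij2}-\eta_{ij}|\le K$. Let $\cN(j)$ be the set of agents $l$ for which $jl$ is marginal.

\begin{lem}\label{lem:marginal}\textsc{(Marginal Partners Have Low Rank)}
With probability at least $1-N^{-2}$, for all $j$ and $\lambda$ with $P_\lambda e_j\ne0$, the vectors $(P_\lambda e_l)_{l\in\cN(j)}$ have rank at most $\rho$.
\end{lem}

\begin{proof}
Fix $j$. Condition on $\bD_1$, on the set of marginal dyads and on $\bX^{(j)}$. The entries of $x_j$ remain independent. The logarithm of the logistic density is $1$-Lipschitz. So the intervals $[\eta-K,\eta]$ and $(\eta,\eta+K]$ have probabilities within a factor $e^K$ of each other. A marginal entry therefore takes each of its two values with conditional probability at most $1-e^{-K}/2$.

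Let $\lambda$ be an eigenvalue of $\bX^{(j)}$ for which $(P^{(j)}_\lambda e_l)_{l\in\cN(j)}$ has rank $r>8e^K\log N$. Choose $r$ independent vectors from this family, and condition also on the entries of $x_j$ with other indices. At most one assignment of the $r$ remaining entries gives $P^{(j)}_\lambda x_j=0$. That event thus has probability at most $(1-e^{-K}/2)^r\le N^{-4}$.

Take a union bound over the fewer than $N^2$ pairs $(j,\lambda)$. Outside an event of probability $N^{-2}$, whenever $P^{(j)}_\lambda x_j=0$, the restriction of $E^{(j)}_\lambda$ to the coordinates $\cN(j)$ has dimension at most $\rho-1$. By Lemma \ref{lem:delete}, if $P_\lambda e_j\neq0$, the restriction of $E_\lambda$ has dimension at most $\rho$. This dimension is the rank in question.
\end{proof}

Fix a set of agents $V$ and a number $\lambda$. An ordered pair $(i,j)$ of distinct agents in $V$ is \emph{separated} if some $v\in E_\lambda$ has $v_i\ne0$ and vanishes on $(V\setminus\{i\})\cup\cN(j)$. Dyad $ij$ is \emph{open} if both $(i,j)$ and $(j,i)$ are separated, and \emph{blocked} otherwise. An open dyad is not marginal, since separation requires $i\notin\cN(j)$.

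Call $(V,\lambda)$ a \emph{witness} if $n=|V|\ge2$ and:
\begin{itemize}
\item[(W1)] $\lambda$ is an eigenvalue of $\bX$ with the rows and columns in $V$ removed;
\item[(W2)] at most $128\rho n$ dyads in $V$ are blocked;
\item[(W3)] $Y$ contains a graph on $V$ with maximum degree at most $k$ and at least $kn/64$ edges, all open.
\end{itemize}
Steps 1 and 2 show that witnesses are unlikely. Steps 3 to 5 construct one from a failure of \eqref{eq:few}.

\medskip
\noindent\textbf{Step 1: nearby configurations agree on dyads open in both.}
Fix $V$, $\lambda$, all period $2$ shocks, and the period $1$ links of all dyads not contained in $V$. Then $\bX$ and the marginal dyads are functions of the set $y$ of surprises inside $V$. For $a,b\notin V$, neither $D_{ab1}$ nor $R_{ab1}$ depends on $y$. So the submatrix in (W1) does not depend on $y$.

Suppose the symmetric difference $y\triangle\tilde y$ has maximum degree at most $2w$. We claim that no dyad in $y\triangle\tilde y$ is open under both $y$ and $\tilde y$.

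Use tildes for quantities computed under $\tilde y$, and put $Q=\bX-\tilde\bX$. Every common-friend count changes by at most $4w$, so $|\eta_{ab}-\tilde\eta_{ab}|\le K$ whenever $A_{ab}$ is finite. If $D_{ab2}\ne\tilde D_{ab2}$, then $U_{ab2}$ lies between these two indices, and $ab$ is marginal under both configurations. Hence $Q_{ab}\ne0$ only if $a,b\in V$, or if exactly one of them is in $V$ and $ab$ is marginal under both.

Suppose $ij\in y\triangle\tilde y$ is open under both. Choose $v\in E_\lambda$ with $v_i\ne0$ that vanishes on $(V\setminus\{i\})\cup\cN(j)$. Choose $\tilde v\in\tilde E_\lambda$ with $\tilde v_j\ne0$ that vanishes on $(V\setminus\{j\})\cup\tilde\cN(i)$. Then
\[
\sum_{a,b}v_aQ_{ab}\tilde v_b=(\bX v)^\top\tilde v-v^\top(\tilde\bX\tilde v)=0 .
\]
Consider a nonzero term of the sum. If $a\notin V$, then $b\in V$, so $b=j$ and $a\in\cN(j)$. This gives $v_a=0$, which is impossible. So $a\in V$, and hence $a=i$. If $b\notin V$, then $b\in\tilde\cN(i)$ and $\tilde v_b=0$, again impossible. So $b=j$.

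The sum therefore equals $v_iQ_{ij}\tilde v_j$, and $Q_{ij}=0$. But $D_{ij1}\ne\tilde D_{ij1}$, while $D_{ij2}=\tilde D_{ij2}$ because $ij$ is not marginal. So $Q_{ij}\ne0$. This contradiction proves the claim.

\medskip
\noindent\textbf{Step 2: witnesses are unlikely.}
Keep the conditioning of Step 1. The surprises inside $V$ remain independent, each with probability at most $1/2$. Let $\mathbb Y$ be the set of $y$ for which (W2) and (W3) hold, and let $s=\lceil wn/384\rceil\le wn$.

For $y\in\mathbb Y$, a \emph{deletion} is an ordered list of $s$ distinct dyads of $y$, all open under $y$, that form a graph of maximum degree at most $w$. We build deletions greedily inside the graph in (W3). Suppose $a<s$ dyads have been chosen, so that $a<wn/384$. At most $2a/w$ agents have reached degree $w$. Hence at most $a+2ak/w\le3ak/w<kn/128$ edges are unavailable. Each $y\in\mathbb Y$ therefore has at least $(kn/128)^s$ deletions.

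A deletion with dyad set $\Delta$ sends $y$ to $z=y\setminus\Delta$, and $\Pr(z)\ge\Pr(y)$. Fix $z$ and one pair $(\tilde y,\tilde\Delta)$ that produces it. Let $(y,\Delta)$ be any pair that produces it. Then $y\triangle\tilde y=\Delta\triangle\tilde\Delta$ has maximum degree at most $2w$. Each dyad of $\Delta\setminus\tilde\Delta$ is open under $y$, so by Step 1 it is blocked under $\tilde y$. Thus $\Delta$ lies in a fixed set of at most $s+128\rho n\le(w+128\rho)n$ dyads. Since $z$ and the list determine $y$, double counting gives
\[
\Pr(\mathbb Y)\left(\frac{kn}{128}\right)^s\le\sum_z\Pr(z)\big((w+128\rho)n\big)^s .
\]
By the choice of $k$ and $s$, it follows that $\Pr(\mathbb Y)\le N^{-1152s/w}\le N^{-3n}$.

Given the conditioning variables, (W1) leaves at most $N$ values of $\lambda$. There are at most $N^n$ sets $V$ of size $n$. So a witness exists with probability at most $\sum_{n\ge2}N^{1-2n}\le N^{-2}$.

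It remains to construct a witness when the conclusion of Lemma \ref{lem:marginal} holds and \eqref{eq:few} fails for some $\lambda$, $I$ and $J$. Fix such an outcome. Write $m=\dim E_\lambda$ and $f_l=P_\lambda e_l$, so that $v_l=f_l^\top v$ for $v\in E_\lambda$. All randomness below is auxiliary.

\medskip
\noindent\textbf{Step 3: from two bases to one.}
Split $I$ into $I_1$ and $I_2$ by fair coin flips. For $j\in J$, let $g_j$, $g_{j1}$ and $g_{j2}$ count the agents $i$ with $ij\in Y$ in $I$, $I_1$ and $I_2$ respectively. Then
\[
\E\min(g_{j1},g_{j2})\ge(g_j-\sqrt{g_j})/2\ge(g_j-1)/4 .
\]
So we can fix a split with $\sum_{j\in J}\min(g_{j1},g_{j2})\ge(\kappa-1)m/4$.

We now use the multiple exchange property of bases (Greene, 1973), which is elementary for vectors. Express $(f_j)_{j\in J}$ in the basis $(f_i)_{i\in I}$. Laplace expansion of the resulting nonzero determinant gives a partition $J=J_1\cup J_2$ for which the blocks $J_1\times I_1$ and $J_2\times I_2$ are both nonsingular. Then $I_1\cup J_2$ and $I_2\cup J_1$ are disjoint unions, and each is a $\lambda$-basis.

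Together, $I_1\times J_2$ and $I_2\times J_1$ contain at least $\sum_j\min(g_{j1},g_{j2})$ surprises. So one of these two $\lambda$-bases carries a bipartite graph of surprises with at least $\delta m$ edges, where $\delta=(\kappa-1)/8=k\lceil\log_2N\rceil$.

\medskip
\noindent\textbf{Step 4: evening out the degrees.}
This step follows Pyber (1985). Repeatedly delete vertices of degree below $\delta$. The graph has $m$ vertices and at least $\delta m$ edges, so a nonempty subgraph of minimum degree at least $\delta$ remains. Let $F_0$ be its larger side. Then $|\Gamma(F_0)|\le|F_0|$, where $\Gamma$ denotes the set of neighbors in the current graph.

For $l=1,\dots,\delta$, let $F_l$ be a minimal nonempty subset of $F_{l-1}$ with $|\Gamma(F_l)|\le|F_l|$. Its vertices still have positive degree. By minimality, $|\Gamma(F_l)|=|F_l|$ and Hall's condition holds. Take a perfect matching between $F_l$ and $\Gamma(F_l)$, and remove its edges.

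This yields $\delta$ edge-disjoint matchings with nested vertex sets and sizes in $[1,N/2]$. Some $k$ of them have sizes within a factor of two of each other. Let $V^*$ be the vertex set of the largest of these, and $n^*=|V^*|$. Their union $H\subseteq Y$ is a graph on $V^*$ with maximum degree at most $k$ and at least $kn^*/4$ edges. The vectors $(f_i)_{i\in V^*}$ are linearly independent. A vertex of the smallest of the $k$ matchings has degree $k$, so $n^*\ge2k$.

\medskip
\noindent\textbf{Step 5: constructing the witness.}
Form $V\subseteq V^*$ by keeping each agent independently with probability $1/2$. A pair $(i,j)$ in $V$ fails to be separated exactly when
\begin{equation}\label{eq:span}
f_i\in\spn\{f_l:l\in(V\setminus\{i\})\cup\cN(j)\}.
\end{equation}
Fix $j\in V^*$. Since $f_j\ne0$, Lemma \ref{lem:marginal} shows that the vectors indexed by $V\cup\cN(j)$ span at most $|V|+\rho$ dimensions. By linear independence on $V^*$, at most $\rho$ agents $i\in V^*\setminus V$ satisfy \eqref{eq:span}. The event \eqref{eq:span} is independent of whether $i\in V$. So the expected number of $i\in V$ that satisfy it is also at most $\rho$. Summing over $j$ and using Markov's inequality, more than $8\rho n^*$ dyads are blocked with probability at most $1/8$.

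The fraction of edges of $H$ inside $V$ has mean $1/4$, so it is at least $1/8$ with probability at least $1/7$. Also $\Pr(V=V^*)\le2^{-2k}<1/7-1/8$. Hence some proper subset $V$ of $V^*$ contains at least $kn^*/32$ edges of $H$ and at most $8\rho n^*$ blocked dyads. Let $n=|V|$.

Since $n<n^*\le m$, some nonzero vector of $E_\lambda$ vanishes on $V$. This gives (W1). The degree bound gives $kn/2\ge kn^*/32$, so $n^*\le16n$, and (W2) follows. Finally, at least
\[
kn^*/32-8\rho n^*\ge kn^*/64\ge kn/64
\]
edges of $H$ inside $V$ are open, which gives (W3). So $(V,\lambda)$ is a witness.

By Step 2 and Lemma \ref{lem:marginal}, \eqref{eq:few} fails with probability at most $2N^{-2}$. \qed

\section{Main results}\label{app:main}

By Proposition \ref{prop:set}(ii), Lemma \ref{lem:root} applies on each reference set, with codes that may depend on the set. The set determines which dyads are movers. For non-movers and diagonal entries we take $q_{ij}(0)=1$. Averaging over reference sets gives
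\begin{equation}\label{eq:master}
\cH\le N\log3+\E\sum_{(i,j):\,X_{ij}\ne0}\omega_{ij}(\bX)\log\frac1{q_{ij}(X_{ij})} .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main} (Entropy Bound)}

For a mover, $X_{ij}\in\{-1,1\}$ determines $D_{ij1}$, so exactly one of the two signs makes $ij$ a surprise. Give that sign mass $1/(N+1)$, and the other sign mass $N/(N+1)$. Since $\omega_{ij}\le1$ and $\log(1+1/N)\le1/N$, \eqref{eq:master} gives
\[
\cH\le N\log3+N+\log(N+1)\,\E[\Omega],\qquad\Omega=\sum_{i,j}\omega_{ij}\mathbf 1(ij\in Y).
\]
By the definition of the weights,
\[
\Omega=\sum_\lambda\ \sum_{i\in I_\lambda}\sum_jP_\lambda(j,j)\mathbf 1(ij\in Y).
\]
By Lemma \ref{lem:subspace}(i), the term for $\lambda$ is an average, over $\lambda$-bases $J$, of the number of surprises in $I_\lambda\times J$. On the event of Proposition \ref{prop:few} it is at most $\kappa\dim E_\lambda$, so $\Omega\le\kappa N$. Off that event, $\Omega\le N^2$. Thus
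\[
\cH\le N\log3+N+(\kappa N+2)\log(N+1),
\]
which is the upper bound after enlarging $C$.

For the lower bound, let $\bD_0$ be empty. Let $A_{ij}=0$ on $\lfloor N/2\rfloor$ disjoint dyads, and $A_{ij}=-\infty$ elsewhere. All common-friend counts vanish, so \eqref{eq:cl} is a product over movers. Each of the disjoint dyads has history $(0,1,0,0)$ or $(0,0,1,0)$ with a positive probability that depends only on $\alpha_0$. In that event it contributes a factor $1/2$ to \eqref{eq:cl}. Hence $\cH\ge c(\theta_0)N$. \qed

\subsection{Proof of Theorem \ref{thm:explicit} (Explicit Bound)}

Consider a mover $ij$. The reference set determines its common-friend count $r^0$ in the unlinked period and $r^1$ in the linked period. Put
\[
a=\exp(-A_{ij}-\beta_0r^0),\qquad b=\exp(A_{ij}+\alpha_0+\beta_0r^1).
\]
Let $p_{ij}$ be the mass function of $X_{ij}$ given $\bD_1$. The realized value of $p_{ij}(X_{ij})$ is $1/(1+a)$ if $X_{ij}=1$, and $1/(1+b)$ if $X_{ij}=-1$. The left side of \eqref{eq:contrary} equals $\log(ab)$.

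Let $\gamma=e^{L/2}\ge1$. If \eqref{eq:contrary} fails, then $\gamma^2ab\ge1$, and
\[
(1+a)^{-\gamma}+(1+b)^{-\gamma}\le\frac1{1+\gamma a}+\frac1{1+\gamma b}\le1 .
\]
So $q_{ij}(1)=(1+a)^{-\gamma}$ and $q_{ij}(-1)=(1+b)^{-\gamma}$ define a code, and $q_{ij}(X_{ij})=p_{ij}(X_{ij})^\gamma$. Apply Proposition \ref{prop:indep} conditionally on $\bD_1$. These movers contribute at most $4\gamma N\log N$ to \eqref{eq:master}.

For the remaining $M_L$ movers take $q_{ij}(\pm1)=1/2$. Each contributes $(\omega_{ij}+\omega_{ji})\log2\le2\log2$. \qed

\subsection{Proof of Theorem \ref{thm:rate} (Limit on Conditional Inference)}

On the realized reference set, let $\psi(a)=\log\sum_{\bb}\exp(a\theta_0^\top S(\bb))$. Then $\psi''(a)=\theta_0^\top\mathcal I(a\theta_0)\theta_0\ge0$. The entropy of $\mathbb P_{a\theta_0}$ is $h(a)=\psi(a)-a\psi'(a)$. It is nonnegative, and $h'(a)=-a\psi''(a)$. Therefore
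\begin{equation}\label{eq:budget}
\int_1^\infty\psi''(a)\,da\le h(1).
\end{equation}
Since $\E[h(1)]=\cH$, Theorem \ref{thm:main} and Markov's inequality give $h(1)=o_p(N^{1+\varepsilon})$.

By \eqref{eq:budget}, $\psi''(a)\le N^\varepsilon h(1)$ for some $a\in[1,1+N^{-\varepsilon}]$. This proves (i).

For (ii), let $\tau=2N^{-1/2-\varepsilon}/\|\theta_0\|$. The interval $[1,1+N^{-\varepsilon}]$ contains $m=\lfloor\|\theta_0\|\sqrt N/2\rfloor$ consecutive intervals of length $\tau$. On one of them, say $[a,a+\tau]$, the integral of $\psi''$ is at most $h(1)/m$. The Kullback--Leibler divergence between the laws at its endpoints is
\[
\psi(a+\tau)-\psi(a)-\tau\psi'(a)\le\tau h(1)/m=o_p(1).
\]
By Pinsker's inequality, their total variation distance is $o_p(1)$. The two parameter values are $2N^{-1/2-\varepsilon}$ apart, so $\hat\theta$ cannot be at distance less than $N^{-1/2-\varepsilon}$ from both. The two error probabilities therefore sum to at least $1-o_p(1)$.

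On a cell of a finer partition, the conditional law has the same exponential form. Further conditioning does not increase expected entropy, so the same proof applies. \qed

\end{document}
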